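\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lema}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rmaj}{R_{\mathrm{maj}}}

\title[A Short Proof of the Majority Error Bound]
{Broadcasting on Random Trees: A Short Proof of the Majority Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A colour spreads from the root of a randomly growing tree and is reversed on
each edge with probability $q$. Kardas, Shneer and Wachtel have proved an
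explicit bound for the asymptotic probability that the majority colour differs
from the colour of the root. We give a short elementary proof of a sharper
bound under the same assumptions. One product formula gives the first two
moments of the weighted colour imbalance, and the Cauchy--Schwarz inequality
completes the argument. No probabilistic limit theorem is used. As a
consequence, the asymptotic error probability is at most $16q$ throughout the
class of trees considered. For uniform recursive trees it is at most $2q$, and
the constant $2$ is optimal.
\end{abstract}

\maketitle

\section{Introduction}

In the broadcasting problem, the root of a tree holds one of two colours, and
every other vertex receives a noisy copy of the colour of its parent. An
observer sees the coloured tree but is not told where the root is, and has to
guess its colour. The simplest guess is the colour that occurs more often. We
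are interested in how often this guess is wrong when the tree is grown at
random.

We work in the setting of \cite{KSW26}, which we now recall.

\begin{defn}[Unified recursive tree]
The tree $T_1$ consists of the root $1$. Given the tree $T_n$ on
$\{1,\dots,n\}$, give each vertex $v$ the weight
\[
w_n(v):=\alpha\deg_n^+(v)+\beta\,\mathbf 1_{\{v\ne1\}}+1,
\]
where $\deg_n^+(v)$ is the number of its children. To form $T_{n+1}$, the
vertex $n+1$ chooses a parent $p_{n+1}$ in $T_n$ with probability proportional
to its weight.
\end{defn}

The pair $(\alpha,\beta)$ is called \emph{admissible} if either $\alpha\ge0$,
$\beta\ge-1$ and $\alpha+\beta>-1$, or $\alpha=-1/D_1$ and $\beta=D_2/D_1-1$
for some integers $D_1\ge1$, $D_2\ge2$. In both cases the weights stay
non-negative, and the numbers
\[
\lambda:=\alpha+\beta+1\qquad\text{and}\qquad\rho:=1/\lambda
\]
are positive. The choice $\alpha=\beta=0$ gives the uniform recursive tree.

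\begin{defn}[Broadcasting process]
Let $q\in[0,1]$. The colour $B_1$ of the root is uniform on $\{-1,1\}$, and
\[
B_{n+1}:=B_{p_{n+1}}Z_{n+1},\qquad n\ge1,
\]
where $Z_{n+1}$ equals $-1$ with probability $q$ and $1$ otherwise. The
variables $B_1,Z_2,Z_3,\dots$ are independent of each other and of the trees.
\end{defn}

\begin{defn}[Majority rule]
The majority rule estimates $B_1$ by the sign of the colour imbalance
\[
\Delta(n):=\sum_{v=1}^nB_v,
\]
and by an independent fair coin if $\Delta(n)=0$. We write $\Rmaj(n,q)$ for the
probability that this estimate is wrong, and
$\Rmaj(q):=\limsup_{n\to\infty}\Rmaj(n,q)$.
\end{defn}

Addario-Berry, Devroye, Lugosi and Velona \cite{ABDLV22} proved that
$\Rmaj(q)=O(q)$ for $\alpha\ge0$, $\beta=0$. They apply Chebyshev's inequality
to $\Delta(n)$ and estimate its moments by cutting the tree into monochromatic
pieces. For $\beta=0$, Desmarais, Holmgren and Wagner \cite{DHW21} used the
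limit theory of P\'olya urns to find the first two moments of the scaling limit
of $\Delta(n)$. Althaus, Hartung and Steiner \cite{AHS24} treated the cases
$\beta=0$ and $\beta=\alpha$ through a two-dimensional random walk and obtained
a bound of order $\sqrt q$.

Kardas, Shneer and Wachtel \cite[Theorem~1.4]{KSW26} then found an explicit
bound, of order $q$, for all admissible pairs. Their proof rests on two
martingales. They prove a central limit theorem for the first and
$L^2$-convergence for the second, find the variance of the limit by summing a
series of beta functions, and join the two limit theorems by a truncation
argument.

Our aim is to prove their theorem without any of these steps. Their result is
the bound $\Rmaj(q)\le V-1$ in the following statement.

\begin{theo}\label{thm:main}
Let $(\alpha,\beta)$ be admissible, let $q<1/2$, and suppose that
\[
a:=1-\frac{2q(\beta+1)}{\alpha+\beta+1}>\frac12 .
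\]
Put
\[
V:=\frac{\Gamma^2(\rho+a)}{\Gamma(\rho)\Gamma(\rho+2a)}
\left(\alpha+1+\frac{\beta+1}{2a-1}\right).
\]
Then
\[
\Rmaj(q)\le1-\frac1V\le V-1 .
\]
\end{theo}

Following \cite{AHS24,KSW26}, we use the weighted colour imbalance $S(n)$. Its
one-step moment relations, and the fact that it differs from a multiple of
$\Delta(n)$ by a martingale with bounded steps, appear in \cite{KSW26}; we
derive them below directly from the model. The simplification has two sources.
First, once a suitable multiple of the total weight is added to $\E S^2(n)$,
both moments obey the same homogeneous recursion, with parameters $a$ and $2a$.
There is then no series to sum, and the bracket in $V$ is just an initial
value. The resulting formula extends the one found by Sch\"utz and Trimper
\cite{ST04} for the elephant random walk, which is the case $\alpha=\beta=0$.
Second, we compare $\Delta(n)$ with $S(n)$ in $L^2$, where orthogonality is
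enough. The classical second moment method can then be applied to $\Delta(n)$
itself at finite $n$, as in \cite{ABDLV22}, and no limiting random variable has
to be constructed.

The same argument yields linear bounds with absolute constants.

\begin{coro}\label{cor:main}
For every admissible pair and every $q\in[0,1]$ one has $\Rmaj(q)\le16q$. For
the uniform recursive tree,
\[
\Rmaj(q)\le2q\quad\text{for all }q\in[0,1].
\]
\end{coro}

For the uniform tree, \cite[Corollary~1.5]{KSW26} has the constant $8$, and
$7.25$ when $q<1/8$. The constant $2$ cannot be lowered, because
$\Rmaj(1/4)=1/2$ for this tree; see \cite[Theorem~3]{ABDLV22} and \cite{AHS24}.

\section{Random walk representation and moments}

By symmetry we take $B_1=1$ from now on. In this section and the next, the
assumptions of Theorem~\ref{thm:main} are in force. Set
\[
\gamma:=\E Z_2=1-2q>0,\qquad c:=\alpha+\frac{\beta+1}{2a-1},
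\]
and define the total weight and the weighted colour imbalance by
\[
W_n:=\sum_{v=1}^nw_n(v)=1+\lambda(n-1),\qquad S(n):=\sum_{v=1}^nw_n(v)B_v .
\]

Let $\mathcal F_n$ be generated by $T_n$ and $B_1,\dots,B_n$, and let
$X_n:=B_{p_{n+1}}$ be the colour of the next parent. The vertex $v$ is chosen
with probability $w_n(v)/W_n$, so
\begin{equation}\label{eq:parent}
\E[X_n\mid\mathcal F_n]=S(n)/W_n .
\end{equation}
When the vertex $n+1$ arrives, the weight of its parent changes by $\alpha$,
and the new vertex has weight $\beta+1$ and colour $X_nZ_{n+1}$. Thus, with
$Y_n:=\alpha+(\beta+1)Z_{n+1}$,
\begin{equation}\label{eq:steps}
\Delta(n+1)=\Delta(n)+X_nZ_{n+1},\qquad S(n+1)=S(n)+X_nY_n .
\end{equation}
Here $Z_{n+1}$, and hence $Y_n$, is independent of $(\mathcal F_n,X_n)$. The
definition of $a$ and the identity $(Y_n-\alpha)^2=(\beta+1)^2$ give
\begin{equation}\label{eq:Y}
\E Y_n=a\lambda,\qquad
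\E Y_n^2=2\alpha a\lambda+(\beta+1-\alpha)\lambda=(2a-1)\lambda c .
\end{equation}
In particular $c\ge0$, and so $V>0$.

\begin{lema}\label{lem:moments}
Let $\Pi_n(s):=\prod_{k=1}^{n-1}(1+s\lambda/W_k)$. For every $n\ge1$,
\[
\E S(n)=\Pi_n(a)\qquad\text{and}\qquad \E S^2(n)+cW_n=(1+c)\,\Pi_n(2a).
\]
\end{lema}

\begin{proof}
Since $X_n^2=1$, it follows from \eqref{eq:parent}--\eqref{eq:Y} that
\begin{align*}
\E S(n+1)&=\Bigl(1+\frac{a\lambda}{W_n}\Bigr)\E S(n),\\
\E S^2(n+1)&=\Bigl(1+\frac{2a\lambda}{W_n}\Bigr)\E S^2(n)+(2a-1)\lambda c .
\end{align*}
Adding $cW_{n+1}=cW_n+\lambda c$ to the second equality turns it into
\[
\E S^2(n+1)+cW_{n+1}
=\Bigl(1+\frac{2a\lambda}{W_n}\Bigr)\bigl(\E S^2(n)+cW_n\bigr).
\]
Both claims now follow by induction from $S(1)=W_1=1$.
\end{proof}

\section{Proof of the main result}

Since $W_k/\lambda=k-1+\rho$, Stirling's formula gives, for fixed $s>0$,
\[
\Pi_n(s)=\frac{\Gamma(\rho)\,\Gamma(n-1+\rho+s)}{\Gamma(\rho+s)\,\Gamma(n-1+\rho)}
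\sim\frac{\Gamma(\rho)}{\Gamma(\rho+s)}\,n^s\quad\text{as }n\to\infty .
\]
As $2a>1$, the term $cW_n=O(n)$ in Lemma~\ref{lem:moments} is negligible.
Hence $\E S(n)$ and $\|S(n)\|_2:=(\E S^2(n))^{1/2}$ are both asymptotic to
positive multiples of $n^a$, and
\begin{equation}\label{eq:ratio}
\frac{\E S^2(n)}{(\E S(n))^2}\to
(1+c)\,\frac{\Gamma^2(\rho+a)}{\Gamma(\rho)\Gamma(\rho+2a)}=V .
\end{equation}

By \eqref{eq:steps}, the sequence $a\lambda\Delta(n)-\gamma S(n)$ has the
uniformly bounded increments $X_n(a\lambda Z_{n+1}-\gamma Y_n)$. The second
factor has mean zero and is independent of $(\mathcal F_n,X_n)$. The increments
are therefore orthogonal, and
\[
\|a\lambda\Delta(n)-\gamma S(n)\|_2=O(\sqrt n)=o(n^a).
\]
Since $\gamma>0$, it follows that $a\lambda\E\Delta(n)\sim\gamma\E S(n)$ and
$a\lambda\|\Delta(n)\|_2\sim\gamma\|S(n)\|_2$. The Cauchy--Schwarz inequality
and \eqref{eq:ratio} now yield
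\begin{equation}\label{eq:CS}
\Prob(\Delta(n)>0)^{1/2}
\ge\frac{\E[\Delta(n)\mathbf 1_{\{\Delta(n)>0\}}]}{\|\Delta(n)\|_2}
\ge\frac{\E\Delta(n)}{\|\Delta(n)\|_2}\to V^{-1/2}.
\end{equation}
The majority rule is correct whenever $\Delta(n)>0$, so $\Rmaj(q)\le1-1/V$.
Finally, $1-1/V\le V-1$ because $V+1/V\ge2$. This proves
Theorem~\ref{thm:main}.\qed

\section{Linear in \texorpdfstring{$q$}{q} bounds}

It remains to prove Corollary~\ref{cor:main}. Suppose first that the
assumptions of Theorem~\ref{thm:main} hold, and put $\delta:=2a-1\in(0,1]$. The
gamma function is log-convex, so
$\Gamma^2(\rho+a)\le\Gamma(\rho+1)\Gamma(\rho+\delta)$. Together with
$\Gamma(x+1)=x\Gamma(x)$, this gives
\[
V\le(1+c)\,\frac{\rho}{\rho+\delta}=\frac{1+c}{1+\lambda\delta}.
\]
The relation $\delta(c-\alpha)=\beta+1$ can be rewritten as
$c-\lambda\delta=(1-\delta)(c+\beta+1)$. Therefore
\begin{equation}\label{eq:linear}
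1-\frac1V\le\frac{c-\lambda\delta}{c+1}
=4q\cdot\frac{\beta+1}{\lambda}\cdot\frac{c+\beta+1}{c+1}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For the first claim we may assume that $q<1/16$. The ratio $(\beta+1)/\lambda$
is at most $1$ if $\alpha\ge0$, and equals $D_2/(D_2-1)\le2$ otherwise. Hence
$a\ge1-4q>1/2$ and Theorem~\ref{thm:main} applies. Since $\alpha\ge-1$,
$\beta+1\ge0$ and $\delta\le1$, we have $c+1\ge\beta+1$. So the last factor in
\eqref{eq:linear} is also at most $2$, and $\Rmaj(q)\le16q$.

Now let $\alpha=\beta=0$ and $q\in[0,1]$. We use the standard symmetry at the
first tie (compare \cite{BDL23}). The sequence $\Delta(n)$ is a
time-inhomogeneous Markov chain which starts at $1$ and makes the steps $\pm1$
with probabilities $\frac12(1\pm\gamma\Delta(n)/n)$. Let $\tau$ be the time of
its first visit to $0$. On the event $\{\tau>n\}$ we have $\Delta(n)>0$. The
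transition probabilities are invariant under a change of sign, so on the event
$\{\tau\le n\}$ the law of $\Delta(n)$ is symmetric. Consequently,
\[
\Rmaj(n,q)=\tfrac12\Prob(\tau\le n)
\qquad\text{and}\qquad
\E\Delta(n)=\E[\Delta(n)\mathbf 1_{\{\tau>n\}}].
\]
If $q\ge1/4$, the first equality gives $\Rmaj(q)\le1/2\le2q$. If $q<1/4$, then
$a>1/2$, and the second equality allows us to replace the event
$\{\Delta(n)>0\}$ by $\{\tau>n\}$ in \eqref{eq:CS}. Thus
$\liminf_{n\to\infty}\Prob(\tau>n)\ge1/V$, and \eqref{eq:linear} gives
\[
\Rmaj(q)\le\frac12\Bigl(1-\frac1V\Bigr)\le2q .\qedhere
\]
\end{proof}

\end{document}
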